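# Pooling heavy-tailed samples without tail homogeneity: honest inference and the limit of extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled estimators of extreme quantiles assume that all samples share a tail index. We study what can be inferred about the tail of a population from $m$ independent samples whose tail indices and scales are unrelated. From one Hill estimator and one order statistic per sample, we construct a confidence interval for exceedance probabilities. It is valid in finite samples when each tail is Pareto up to a known error.

We then consider exactly Pareto tails, with at least of order $\log m$ top order statistics per sample. If no sample dominates, we find a necessary and sufficient condition for uniformly valid and consistent extrapolation from these order statistics, and our interval succeeds whenever it holds. For samples of size $n$ that are in fact identically distributed, each contributing $k\gg\log m$ order statistics, the probabilities $p$ within reach have a sharp limit at $\log(k/(np))\sim\sqrt{k\log m/2}$. Beyond it, an undetectable change in one tail index makes the target arbitrarily larger.

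Finally, in a Hall-type class with known second-order parameter $\rho$ and $\log m=n^{o(1)}$, the limit over all procedures is $\log(1/p)\asymp n^{\beta}(\log m)^{1-\beta}$, where $\beta=|\rho|/(1+2|\rho|)$.

**Keywords:** Distributed inference; Extreme quantiles; Heavy tails; Heterogeneity; Honest confidence intervals; Pooling

## 1. Introduction

Extreme observations are scarce, so it is common to combine the tails of many samples, such as insurance claims from several regions. Chen, Li and Zhou (2022) average the Hill (1975) estimators of the samples. Daouia, Padoan and Stupfler (2024) find optimal weights, allow unequal and dependent samples, and pool the quantile estimators of Weissman (1978) geometrically. The gain is large. With the top $k$ of $n$ observations, the quantile of level $1-p$ is estimated consistently when $t\approx\log(k/(np))$ is $o(\sqrt k)$. With $m$ independent samples from the same distribution, $t=o(\sqrt{mk})$ suffices.

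This gain rests on tail homogeneity, that is, on equal tail indices. The literature has three responses to doubts about it:

- test it (Kinsvater, Fried and Lilienthal, 2016; Daouia et al., 2024; Chen and Zhou, 2026);
- look for homogeneous groups (Chen, Oesting and Zhou, 2025; Geng et al., 2026);
- model the differences by random effects (Momoki and Yoshida, 2026).

Einmahl and He (2023) allow very general heterogeneity, but their extrapolation needs the average distribution to be close to a single power law. To our knowledge, it has not been determined how much of the gain from pooling survives when no relation between the tails is assumed.

We answer this question for independent samples. The target is the tail of the whole population, $T(x)=\sum_j\pi_j\overline F_j(x)$, together with its quantiles. When the distributions are equal, this is the usual target of distributed inference.

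Our first contribution is a procedure. We pool unbiased estimators of tail probabilities into an estimator $\widehat T$. For Pareto tails with arbitrary indices and scales, we prove that
$$\big|\sqrt{\widehat T}-\sqrt T\big|\le c\sqrt B$$
with prescribed probability. Here $c$ is explicit, and $B$ is the largest of the $m$ ordinary upper confidence limits for the individual contributions, with no correction for multiplicity. Suppose the samples happen to be homogeneous and $k\gtrsim\log m$. If $t=o(\sqrt k)$, the associated quantile estimator has the same limit law as the Weissman estimator of the merged data.

Our second contribution is to show that this procedure extrapolates as far as is possible. For Pareto tails with $k\gtrsim \log m$ and no dominant sample, the condition $B/T\to0$ is necessary and sufficient for consistent and uniformly valid inference from the top order statistics. At homogeneous configurations this gives an exact horizon, which is $t\sim\sqrt{k\log m/2}$ when $k\gg\log m$. Past that point, no homogeneity test based on those order statistics can justify pooling.

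Our third contribution removes both the exact Pareto assumption and the choice of $k$. In a Hall-type class with known parameters and $\log m=n^{o(1)}$, the horizon for $\log(1/p)$ has order $n^\beta(\log m)^{1-\beta}$. This is larger than the order $(n\log m)^\beta$ suggested by balancing bias and variance at one threshold. We reach it with an estimator that uses many thresholds.

Several ingredients are classical. The unbiased estimator of an exponential survival probability comes from reliability theory (Pugh, 1963; Basu, 1964). Hiding one signal among many is standard in sparse detection (Ingster and Suslina, 2003; Donoho and Jin, 2004), and so is deriving bounds on confidence intervals from testing (Low, 1997). Section 4 combines unbiased estimation of approximating polynomials (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with telescoping across scales, as in multilevel Monte Carlo (Giles, 2008).

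Section 2 develops the procedure, Section 3 establishes the limit of extrapolation, and Section 4 treats the Hall-type class. Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2. Pooling tail probability estimators

### 2.1. Framework and estimator

We observe independent variables $X_{i,j}$, for $1\le i\le n_j$ and $1\le j\le m$. The variable $X_{i,j}$ has a continuous distribution function $F_j$ on $(0,\infty)$. Let $\pi_j>0$ be known weights summing to 1, for instance proportional to the $n_j$. Put
$$T_j(x)=\pi_j\overline F_j(x),\qquad T(x)=\sum_{j=1}^mT_j(x),\qquad q(1-p)=\inf\{x:T(x)\le p\}.$$
We write $y=\log x$ and $H_j(y)=-\log\overline F_j(e^y)$, and we often omit the argument $x$. For given $\eta_j\in(0,1]$ and $\delta\ge0$, the model is as follows.

**$\mathcal P(\boldsymbol\eta,\delta)$** For each $j$ there are $\gamma_j>0$ and $x_j>0$, with $\overline F_j(x_j)\ge\eta_j$, such that $H_j$ is locally absolutely continuous on $[\log x_j,\infty)$ and $|\log(\gamma_jH_j')|\le\delta/2$ there.

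When $\delta=0$, the top fraction $\eta_j$ of $F_j$ is Pareto with tail index $\gamma_j$. A positive $\delta$ covers distributions satisfying the von Mises condition, such as the Burr, Fréchet and absolute Student laws. Nothing links the different $F_j$.

Fix integers $2\le k_j<n_j$. Sample $j$ reports its log-threshold and its Hill estimator,
$$Y_j=\log X_{n_j-k_j:n_j,j},\qquad \widehat\gamma_j=\frac1{k_j}\sum_{i=1}^{k_j}\big(\log X_{n_j-i+1:n_j,j}-Y_j\big).$$
Geometric pooling of Weissman estimators uses the same summaries. With $D_j=(y-Y_j)_+/(k_j\widehat\gamma_j)$, define
$$\widehat T_j=\pi_j\frac{k_j}{n_j}(1-D_j)_+^{k_j-1},\qquad \widehat T=\sum_{j=1}^m\widehat T_j,\qquad \widehat q(1-p)=\inf\{x:\widehat T(x)\le p\}.$$

The Weissman approach would use $e^{-k_jD_j}$ in place of $(1-D_j)_+^{k_j-1}$. That is larger by a factor of about $e^{k_jD_j^2/2}$, and averaging over samples does not remove this bias.

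The probability that some threshold falls outside the modelled part of its tail is at most
$$\varepsilon_m=\sum_{j=1}^m\mathbb P\big(\mathrm{Bin}(n_j,\eta_j)\le k_j\big).$$

### 2.2. Finite-sample inference

Fix $a\in(0,1/2]$. Let $g_j$ be the $a$-quantile of the Gamma$(k_j)$ law. Let $b_j$ be the larger of $k_j/n_j$ and the $(1-a)$-quantile of the Beta$(k_j+1,n_j-k_j)$ law. Then
$$U_j=\pi_jb_j\exp(-g_je^{-\delta}D_j)$$
is an upper confidence limit for $T_j$ based on sample $j$ alone. Put
$$B_a=\max_{1\le j\le m}U_j,\qquad c_a=2\sqrt{\frac{\log(1/a)}{1-a}}+\frac1{\sqrt{a(\min_jk_j-1)}}.$$
Let $\widehat T^{+}$ and $\widehat T^{-}$ be obtained from $\widehat T$ by replacing each $D_j$ by $e^{-\delta}D_j$ and $e^{\delta}D_j$, respectively. If $y>\max_jY_j$, set
$$\mathcal I_a(x)=\Big[\big(\sqrt{\widehat T^-}-c_a\sqrt{B_a}\big)_+^2,\ \min\Big\{1,\big(\sqrt{\widehat T^+}+c_a\sqrt{B_a}\big)^2\Big\}\Big].$$
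Otherwise set $\mathcal I_a(x)=[0,1]$. The upper endpoint $\overline T_a(x)$ is nonincreasing in $x$, and we put $\overline q_a(1-p)=\inf\{x:\overline T_a(x)<p\}$.

**Theorem 1.** *Under $\mathcal P(\boldsymbol\eta,\delta)$, for all $m\ge1$, $x>0$ and $p\in(0,1)$,*
$$\mathbb P\big(T(x)\in\mathcal I_a(x)\big)\ge1-7a-\varepsilon_m,\qquad \mathbb P\big(q(1-p)\le\overline q_a(1-p)\big)\ge1-7a-\varepsilon_m.$$

**Remark 1 (On the role of the largest individual limit).** Far in the tail, most of the expectation of $\widehat T_j$ comes from values that are rarely observed. A variance estimate need not reveal this missing part. The proof shows that its total over all samples is bounded by a constant multiple of the observable quantity $B_a$, whatever $m$ is.

### 2.3. Asymptotic normality and comparison with the benchmark

From now on $m\to\infty$, and the design, the $F_j$, $\delta$ and $x$ may depend on $m$. The depth of extrapolation in sample $j$ is measured by
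$$t_j=\log\frac{k_j+1}{n_j\overline F_j(x)},\qquad\tau_j=\frac{t_j}{\sqrt{k_j}}.$$
We use two conditions.

**$(\mathcal A)$** For a fixed $\kappa>0$ and all $j$, we have $k_j\ge\kappa\log m$ and $\eta_j\ge(k_j+1)/n_j$. Moreover $\max_jk_j/n_j\to0$, $\varepsilon_m\to0$ and $\min_jt_j\to\infty$.

**$(\mathcal B)$** For all $j$, we have $n_j=n$, $k_j=k$, $\eta_j=\eta$, $\pi_j=1/m$ and $F_j=F$, with $\gamma_j=\gamma$ fixed. We then write $x=q(1-p)$, $t=t_j$ and $\tau=\tau_j$.

Condition $(\mathcal B)$ describes the true configuration. The statistician does not know that the $F_j$ are equal.

By Chernoff's bound, $\varepsilon_m\to0$ holds with $\eta_j$ a large constant multiple of $k_j/n_j$. If $k/\log m\to\infty$, it also holds with a suitable $\eta\sim k/n$. In that case essentially all the modelled observations are used.

**Theorem 2.** *Assume $\mathcal P(\boldsymbol\eta,\delta)$ and $(\mathcal A)$, and let*
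$$\sigma^2=\sum_{j=1}^mT_j^2\big(e^{\tau_j^2}-1\big),\qquad\widehat\sigma^2=\sum_{j=1}^m\widehat T_j^2\big(1-e^{-k_jD_j^2}\big).$$
*Suppose that $\max_j\tau_j=O(1)$, $\max_jT_j\tau_j=o(\sigma)$ and $\delta\max_jt_j=o(\sigma/T)$. Then*
$$(\widehat T-T)/\sigma\xrightarrow{d}\mathcal N(0,1)\quad\text{and}\quad\widehat\sigma/\sigma\xrightarrow{\mathbb P}1.$$

The next result gives the price of not assuming homogeneity when it holds. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Assume $\mathcal P(\boldsymbol\eta,\delta)$, $(\mathcal A)$ and $(\mathcal B)$, with $\tau=O(1)$ and $\delta\sqrt{mk}\to0$.*

*(i) We have*
$$\sqrt{\frac m{e^{\tau^2}-1}}\,\log\frac{\widehat q(1-p)}{q(1-p)}\xrightarrow{d}\mathcal N(0,\gamma^2).$$

*(ii) Suppose also that $\delta=0$, $\eta\sim k/n$ and $\tau\to\tau_\infty>0$. Let $\overline T$ be any upper confidence limit based on the complete data. Suppose it has asymptotic coverage at least $1-\alpha$ along every sequence of configurations in $\mathcal P(\boldsymbol\eta,0)$ satisfying the conditions of Theorem 2. Then, for every $z>0$,*
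$$\limsup_{m\to\infty}\mathbb P(\overline T<T+z\sigma)\le\Phi(z-z_{1-\alpha}).$$
*The limit $\widehat T+z_{1-\alpha}\widehat\sigma$ attains this bound.*

**Remark 2 (Comparison with pooling under homogeneity).** If $\tau\to0$, the normalization in (i) is equivalent to $\sqrt{mk}/t$. This gives the limit law of the Weissman estimator of the merged data (de Haan and Ferreira, 2006, Theorem 4.3.8). So in this range the homogeneity assumption brings no first-order gain. We also do not need $\sum_j1/k_j\to0$, which Daouia et al. (2024) use to prove asymptotic normality of geometric pooling as $m\to\infty$. If $\tau\to\tau_\infty>0$, the variance is multiplied by $(e^{\tau_\infty^2}-1)/\tau_\infty^2$. In the setting of (ii), no valid upper limit avoids this factor.

## 3. The limit of extrapolation

### 3.1. A necessary and sufficient condition

In this section $\delta=0$. A sequence of intervals for $T(x)$ is *honest at level $1-\alpha$* if the infimum of its coverage over $\mathcal P(\boldsymbol\eta,0)$ has limit inferior at least $1-\alpha$. It is *consistent* at a sequence of configurations if both endpoints, divided by $T(x)$, tend to 1 in probability along that sequence.

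**Theorem 4.** *Consider any sequence of configurations in $\mathcal P(\boldsymbol\eta,0)$ satisfying $(\mathcal A)$ and $\max_jT_j/T\to0$. The following statements are equivalent.*

*(i) For every $\alpha\in(0,1)$, some interval based on the top $k_j+1$ order statistics of each sample is honest at level $1-\alpha$ and consistent at this sequence.*

*(ii) For every $a\in(0,1/2]$, $B_a/T\to0$ in probability.*

*(iii) For every $a\in(0,1/2]$, $\mathcal I_a(x)$ is consistent at this sequence.*

**Remark 3 (On the strength of the comparison).** The competitor in (i) may be designed for the particular configuration at hand, and that configuration may have any pattern of tail indices and scales allowed by the hypotheses. The single family $\mathcal I_a$ therefore succeeds wherever such a tailored family of intervals does.

### 3.2. The horizon at homogeneous configurations

Let $\psi(\lambda)=\lambda-1-\log\lambda$. Define $\lambda_m>1$ and the *horizon* $h$ by
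$$k\,\psi(\lambda_m)=\log m,\qquad h=\frac{\lambda_m}{\lambda_m-1}\log m.$$
If $k/\log m\to\infty$, then $h\sim\sqrt{k\log m/2}$.

**Theorem 5.** *Assume $\mathcal P(\boldsymbol\eta,0)$, $(\mathcal A)$ and $(\mathcal B)$.*

*(i) If $\limsup t/h<1$, then $\mathcal I_a(x)$ is consistent for every $a$. Moreover $\widehat q(1-p)/q(1-p)$ and $\overline q_a(1-p)/q(1-p)$ tend to 1 in probability.*

*(ii) If $\liminf t/h>1$, there is a distribution $F'$, depending on $m$, with the following properties.*

- *Replacing $F$ by $F'$ in one sample gives a configuration in $\mathcal P(\boldsymbol\eta,0)$. This multiplies both $T(x)$ and $q(1-p)$ by factors tending to infinity.*
- *If that sample is chosen uniformly at random, the joint law of the top $k+1$ order statistics of all samples changes by $o(1)$ in total variation.*

*If also $k/\log m\to\infty$ and $\eta\sim k/n$, then $F'$ can be chosen so that the law of the complete data changes by $o(1)$.*

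**Remark 4 (Consequences for testing before pooling).** Consider procedures based on the data described in (ii).

- Every test has average power asymptotically equal to its size against these alternatives.
- Every estimator that is consistent under homogeneity underestimates the target by a diverging factor under one of them.
- Every honest upper limit exceeds the target by a diverging factor with probability at least $1-\alpha-o(1)$, even when the samples are homogeneous.

When $k\gg\log m$, the index of the altered sample lies just below $\gamma(1+\sqrt{2\log m/k})$. Chen and Zhou (2026) show that, under their conditions, a maximum test detects deviations just above this boundary.

For $k\gg\log m$, the results at a homogeneous configuration are summarized below.

| Depth of extrapolation | Effect of not assuming homogeneity |
|---|---|
| $t=o(\sqrt k)$ | None, to first order |
| $t\sim\tau\sqrt k$ | Variance multiplied by $(e^{\tau^2}-1)/\tau^2$ |
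| $t\le(1-\epsilon)\sqrt{k\log m/2}$ | Honest intervals can still be consistent |
| $(1+\epsilon)\sqrt{k\log m/2}\le t=o(\sqrt{mk})$ | No honest interval is consistent, although the merged-data estimator is |

## 4. The case of second-order Pareto tails

We now allow any use of the data, in a class of the type studied by Hall and Welsh (1984). Fix $\rho<0$ and $c>0$.

**$\mathcal H(\rho,c)$** For each $j$ there is $\gamma_j>0$ such that, to the right of a median of $\log X_{1,j}$, the function $H_j$ is locally absolutely continuous and $|\gamma_jH_j'-1|\le c\,e^{\rho H_j}$.

Take $n_j=n$ for all $j$, and set
$$\beta=\frac{|\rho|}{1+2|\rho|},\qquad h^\star=n^\beta(\log m)^{1-\beta}.$$

**Theorem 6.** *Let $m,n\to\infty$ with $\log\log m=o(\log n)$. There are constants $c_1,c_2>0$, depending only on $(\rho,c)$, such that the following hold.*

*(i) There is an interval for $T(x)$, constructed using $(\rho,c)$, whose coverage tends to 1 uniformly over $\mathcal H(\rho,c)$ and $x>0$. It is consistent along every sequence in this class such that*
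$$\log n\le\log(1/\overline F_j(x))\le c_1h^\star\ \text{ for all }j,\qquad\sum_j(T_j/T)^2=O(m^{-2/3}).$$
*This includes equal weights and identical distributions with $\log n\le\log(1/T(x))\le c_1h^\star$.*

*(ii) Let $\pi_j=1/m$, let all $F_j$ be the same Pareto distribution, and let $\log(1/T(x))\ge c_2h^\star$. Then one uniformly chosen sample can be altered within $\mathcal H(\rho,c)$ so that $T(x)$ is multiplied by a diverging factor, while the law of the complete data changes by $o(1)$ in total variation. In particular, no interval that is honest over $\mathcal H(\rho,c)$ is consistent there.*

**Remark 5 (On the use of several thresholds).** With a single $k$, the error $\delta$ has order $(k/n)^{|\rho|}$. The requirements $\delta t\to0$ and $t\lesssim\sqrt{k\log m}$ then force $t=o((n\log m)^\beta)$, which falls short of $h^\star$ because $\beta<1/2$.

The estimator behind (i) starts from a low threshold, where the Weissman estimate may be wrong by a small power of $m$. It corrects this error through about $\log\log m$ higher thresholds. Higher thresholds are noisier, but they have less bias left to correct. They can therefore enter through polynomials of lower degree, which keeps the variance under control.

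## 5. Discussion

For Pareto tails, pooling needs no homogeneity assumption up to an explicit depth of extrapolation. Beyond that depth, it relies on an assumption that the top order statistics cannot check. The ratio $B_a/\widehat T$ shows whether honest extrapolation to a given level is informative, and it is computed from summaries that distributed methods already transmit.

The results have several limits. They assume independent samples, so they do not cover the tail-dependent setting of Daouia et al. (2024). Theorem 1 holds for all $k_j\ge2$, but Theorems 2 to 5 need $k_j\gtrsim\log m$. The constant $c_a$ is conservative, and the Gaussian interval is preferable when Theorem 2 applies. Theorem 6 gives the order of the horizon but not its constant, and its estimator does not adapt to $\rho$. We have not carried out a simulation study.

## Appendix A: Two general results

**Lemma A.1.** *Let $w_j,v_j>0$, and let $G_j$ be independent Gamma$(k_j)$ variables. Put*
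$$Z_j=w_j(1-v_j/G_j)_+^{k_j-1},\qquad W_j=w_je^{-g_jv_j/G_j},\qquad\mu_j=w_je^{-v_j},$$
*and $Z=\sum_jZ_j$, $W=\max_jW_j$, $\mu=\sum_j\mu_j$. Then $\mathbb EZ_j=\mu_j$ and, with probability at least $1-4a$,*
$$|\sqrt Z-\sqrt\mu|\le2\sqrt{W\log(1/a)/(1-a)}.$$

*Proof.* Unbiasedness follows from $\int_v^\infty(s-v)^{k-1}e^{-s}\,ds=\Gamma(k)e^{-v}$.

*Step 1: one sample.* Drop the index $j$. Under $\mathbb P_v$, let $R=G/v$, which is Gamma with shape $k$ and rate $v$. The function $z(r)=(1-1/r)_+^{k-1}$ is nondecreasing.

Fix $r>0$ and let $v^*=g/r$. Then $\mathbb P_{v^*}(R>r)=1-a$ and $\mathbb E_{v^*}z(R)=e^{-g/r}$. For $v\ge v^*$, the density of $R$ under $v$ divided by its density under $v^*$ is nonincreasing. Hence the conditional law of $R$ given $R>r$ is stochastically smaller under $v$, and
$$z(r)\le\mathbb E_v[z(R)\mid R>r]\le\mathbb E_{v^*}[z(R)\mid R>r]\le\frac{e^{-g/r}}{1-a}.$$
Since $v\ge v^*$ means $e^{-v}\le e^{-g/r}$, we obtain
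$$Z_j\le\frac{W_j}{1-a},\qquad\mathbb E\big[Z_j\mathbb 1\{W_j>b\}\big]\le\frac b{1-a}\,\mathbb P(W_j>b)\quad\text{for all }b\ge\mu_j.\tag{A.1}$$

*Step 2: truncation.* Let $\ell=\log(1/a)$. The law of $W$ is continuous, so we can choose $b$ with $\mathbb P(W\le b)=a$. The distribution function of $W_j$ is strictly increasing on $(0,w_j)$, and
$$\mathbb P(W_j\le\mu_j)=a\le\mathbb P(W_j\le b).$$
Thus $\mu_j\le b$ for every $j$. By independence,
$$\sum_j\mathbb P(W_j>b)\le-\sum_j\log\mathbb P(W_j\le b)=\ell.$$
Let $b'=b/(1-a)$ and $Z'=\sum_jZ_j\mathbb 1\{W_j\le b\}$. By (A.1), the summands of $Z'$ lie in $[0,b']$, and
$$\mu-\ell b'\le\mathbb EZ'\le\mu.$$
Their second moments sum to at most $b'\mu$.

*Step 3: concentration.* Let $N=\#\{j:W_j>b\}$. Each of the following four inequalities fails with probability at most $a$:
$$Z'\ge\mathbb EZ'-\sqrt{2\ell b'\mu},\qquad Z'\le\mathbb EZ'+\sqrt{2\ell b'\mu}+\ell b'/3,\qquad N\le3\ell,\qquad W\ge b.$$
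The first is Chernoff's bound with $e^{-u}\le1-u+u^2/2$ for $u\ge0$. The second is Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). The third follows from $\mathbb E2^N\le e^\ell$ and $3\log2>2$. The fourth holds by the choice of $b$.

Put $\Theta=\ell W/(1-a)$. Since $0\le Z-Z'\le NW/(1-a)$, the four inequalities give
$$\mu-\sqrt{2\Theta\mu}-\Theta\le Z\le\mu+\sqrt{2\Theta\mu}+\tfrac{10}3\Theta.$$
The right side is at most $(\sqrt\mu+2\sqrt\Theta)^2$. If $\sqrt\mu\ge2\sqrt\Theta$, the left side is at least $(\sqrt\mu-2\sqrt\Theta)^2$, because $2(4-\sqrt2)>5$. Otherwise the required lower bound is trivial. ∎

**Lemma A.2.** *Let $P_0,P_1$ be laws depending on $m$, with likelihood ratio $\mathcal L=dP_1/dP_0$, taken to be infinite on the singular part. Let $Q$ be obtained from $P_0^{\otimes m}$ by replacing a uniformly chosen factor by $P_1$. If $P_1(\mathcal L\le m^{1-\epsilon})\to1$ for some $\epsilon>0$, then $Q$ and $P_0^{\otimes m}$ are at total variation distance $o(1)$.*

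*Proof.* Under $P_0^{\otimes m}$, the variable $M=m^{-1}\sum_j\mathcal L_j\mathbb 1\{\mathcal L_j\le m^{1-\epsilon}\}$ has mean tending to 1 and variance at most $m^{-\epsilon}$. For every event $A$,
$$Q(A)\ge\mathbb E_0[M\mathbb 1_A]\ge P_0^{\otimes m}(A)-\mathbb E_0|M-1|,$$
and the last expectation tends to 0. ∎

## Appendix B: Proofs of the results

### B.1. Auxiliary results

Define
$$E_j=H_j(Y_j),\qquad G_j=\sum_{i=1}^{k_j}\big\{H_j(\log X_{n_j-i+1:n_j,j})-E_j\big\},\qquad v_j=H_j(y)-E_j.$$
Also let $e_j=\log(n_j/(k_j+1))$, $\xi_j=(k_j/n_j)\exp(E_j)$ and $\Omega=\{\exp(-E_j)<\eta_j\text{ for all }j\}$. Then
$$v_j=t_j-(E_j-e_j),\qquad\pi_j(k_j/n_j)e^{-v_j}=T_j\xi_j.$$

**Lemma B.1.** *Assume $\mathcal P(\boldsymbol\eta,\delta)$.*

*(i) All the $E_j$ and $G_j$ are independent, $G_j$ is Gamma$(k_j)$, and $\exp(-E_j)$ is Beta$(k_j+1,n_j-k_j)$. We have $\mathbb E\xi_j=1$ and $\operatorname{Var}\xi_j\le1/(k_j-1)$. The density $\varphi_j$ of $E_j$ is log-concave with mode $e_j$.*

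*(ii) $\mathbb P(\Omega^c)\le\varepsilon_m$. On $\Omega\cap\{y>Y_j\}$ we have $v_j>0$ and $e^{-\delta}v_j/G_j\le D_j\le e^\delta v_j/G_j$.*

*(iii) Under $(\mathcal A)$ there is $C>1$, depending only on $\kappa$, such that with probability tending to 1, $|E_j-e_j|\le C$ and $G_j\le Ck_j$ for all $j$. In particular, $y>\max_jY_j$ with probability tending to 1.*

*Proof.* The $H_j(\log X_{i,j})$ are independent unit exponentials. Part (i) follows from Rényi's representation, the negative moments of the Beta law, and
$$\varphi_j(s)\propto e^{-(k_j+1)s}(1-e^{-s})^{n_j-k_j-1}.$$

For (ii), note that
$$\mathbb P(\exp(-E_j)\ge u)=\mathbb P(\mathrm{Bin}(n_j,u)\le k_j).\tag{B.1}$$
On $\Omega$, any increment of $\log x$ above $Y_j$ equals $\gamma_j$ times the corresponding increment of $H_j$, up to a factor in $[e^{-\delta/2},e^{\delta/2}]$. Apply this to the numerator and the denominator of $D_j$.

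For (iii), Chernoff's bounds and (B.1) give, for $C>1$,
$$\mathbb P(E_j>e_j+C)\le e^{-(C-1)k_j},\quad\mathbb P(E_j<e_j-C)\le e^{-k_je^C/8},\quad\mathbb P(G_j>Ck_j)\le e^{-k_j\psi(C)}.$$
Each bound is at most $m^{-2}$ when $C$ is large enough. ∎

**Lemma B.2.** *Fix $\tau_0>0$. Let $G$ be Gamma$(k)$, $1\le v\le\tau_0\sqrt k$ and $\tau=v/\sqrt k$. Put*
$$\Lambda=e^v(1-v/G)_+^{k-1},\qquad V=\Lambda^2\big(1-e^{-kv^2/G^2}\big).$$
*As $k\to\infty$, uniformly in $v$,*
$$\operatorname{Var}\Lambda\sim\mathbb EV\sim e^{\tau^2}-1,\qquad\mathbb E(\Lambda-1)^4+\mathbb EV^2=O(\tau^4).$$

*Proof.* Let $N=\sqrt k(G-k+1)/G$, which is asymptotically standard normal. We always have $\Lambda\le e^{\tau N}$. On $\{G\ge k/2\}$ and for large $k$,
$$\log\Lambda\ge\tau N-4\tau^2,\qquad|N|\le2|G-k+1|/\sqrt k.$$
The last variable has bounded exponential moments of any fixed order. On $\{G<k/2\}$ we have $0\le\Lambda\le1$. This event has exponentially small probability, while $\tau\ge k^{-1/2}$. Hence every moment of $(\Lambda-1)/\tau$ is bounded for large $k$. The same holds for $V/\tau^2\le\Lambda^2(k/G)^2$.

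Next, $\log\Lambda=\tau N-\frac12\tau^2(1+o_{\mathbb P}(1))$. Take a subsequence along which $\tau\to s\in[0,\tau_0]$, and let $N_0$ be standard normal. Then
$$\frac{\Lambda-1}\tau\xrightarrow{d}\frac{e^{sN_0-s^2/2}-1}s,\qquad\frac V{\tau^2}\xrightarrow{d}e^{2sN_0-s^2}\,\frac{1-e^{-s^2}}{s^2},$$
with the limits read by continuity at $s=0$. The variance of the first limit and the mean of the second both equal $(e^{s^2}-1)/s^2$. Uniform integrability completes the proof. ∎

**Lemma B.3.** *Let $F$ be Pareto with index $\gamma$ beyond $u$, where $\overline F(u)=\eta$. For $\lambda>1$, let $F^\lambda$ be the law obtained by mapping each value $X>u$ to $u(X/u)^\lambda$. Let $\mathcal L$ be the likelihood ratio of $F^\lambda$ to $F$ for $n$ observations, and put $s=1-1/\lambda$.*

*(i) For $x>u$, $\overline{F^\lambda}(x)/\overline F(x)=(\eta/\overline F(x))^s$.*

*(ii) Under $F^\lambda$, $\log\mathcal L$ has mean $n\eta\psi(\lambda)$ and variance at most $2n\eta(\lambda-1)^2$.*

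*(iii) Under $F$, if $rs<1$, then $\mathbb E\mathcal L^r=\{1-\eta+\eta(1-s)^r/(1-rs)\}^n$.*

*Proof.* Part (i) is immediate. An observation below $u$ contributes 0 to $\log\mathcal L$. One above $u$ contributes $-\log\lambda+sZ$, where $Z=\gamma^{-1}\log(X/u)$. This $Z$ is exponential with mean 1 under $F$ and with mean $\lambda$ under $F^\lambda$. In the latter case the contribution has mean $\psi(\lambda)\le\lambda-1$ and variance $(\lambda-1)^2$. Parts (ii) and (iii) follow. ∎

### B.2. Main results

**Proof of Theorem 1.** Coverage is automatic unless $y>\max_jY_j$, so we bound the probability of failure on $\Omega\cap\{y>\max_jY_j\}$. On this event all $v_j$ are positive.

Condition on the $E_j$ and apply Lemma A.1 with $w_j=\pi_jk_j/n_j$, so that $\mu=\sum_jT_j\xi_j$. By Lemma B.1(ii), $\widehat T^-\le Z\le\widehat T^+$ and $W\le B_a$. Outside an event of probability $4a$,
$$|\sqrt Z-\sqrt\mu|\le2\sqrt{B_a\log(1/a)/(1-a)}.$$

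Let $j^*$ maximize $T_j$. Outside an event of probability $2a$, we have $\exp(-E_{j^*})\le b_{j^*}$ and $G_{j^*}\ge g_{j^*}$. These imply $T_{j^*}\le U_{j^*}\le B_a$.

Finally, $\mathbb E\mu=T$ and $\operatorname{Var}\mu\le TT_{j^*}/(\min_jk_j-1)$. By Chebyshev's inequality, outside an event of probability $a$,
$$|\sqrt\mu-\sqrt T|\le\frac{|\mu-T|}{\sqrt T}\le\sqrt{\frac{T_{j^*}}{a(\min_jk_j-1)}}.$$
Together these give $|\sqrt Z-\sqrt T|\le c_a\sqrt{B_a}$, which proves the first claim.

If $\overline q_a(1-p)<q(1-p)$, then by monotonicity $\overline T_a(x)<p=T(x)$ at $x=q(1-p)$. So the second claim follows from the first. ∎

**Proof of Theorem 2.** Condition on the $E_j$, on the event $\Omega\cap\{\max_j|E_j-e_j|\le C\}$, whose probability tends to 1. There $v_j/t_j\to1$ uniformly and the $\xi_j$ are bounded. Since $\sigma=O(T)$, we also have $\delta\max_jv_j\to0$.

For $s\in\{-\delta,0,\delta\}$, let
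$$Z(s)=\sum_j\pi_j\frac{k_j}{n_j}(1-e^sv_j/G_j)_+^{k_j-1}.$$
Both $\widehat T$ and $Z(0)$ lie between $Z(\delta)$ and $Z(-\delta)$. By Lemma A.1, the conditional mean of $Z(-\delta)-Z(\delta)$ is $O(\delta T\max_jt_j)=o(\sigma)$. Thus $\widehat T=Z(0)+o_{\mathbb P}(\sigma)$.

With $\Lambda_j$ as in Lemma B.2,
$$Z(0)-T=\sum_jT_j\xi_j(\Lambda_j-1)+\sum_jT_j(\xi_j-1).$$
The second sum has unconditional mean 0 and variance at most $\sum_jT_j^2/(k_j-1)$. This is $o(\sigma^2)$ because $\min_jt_j\to\infty$.

The first sum has conditionally independent centred terms. Its conditional variance is
$$(1+o(1))\sum_jT_j^2\xi_j^2\big(e^{\tau_j^2}-1\big)=\sigma^2(1+o_{\mathbb P}(1)),$$
since $\max_j\mathbb E|\xi_j^2-1|\to0$. The conditional fourth moments of its terms sum to $O(\sum_jT_j^4\tau_j^4)=o(\sigma^4)$. Lyapunov's theorem gives the normal limit.

Let $\widehat\sigma^2(s)$ be $\widehat\sigma^2$ computed with $D_j=e^sv_j/G_j$. By monotonicity of $\widehat T_j$ in $D_j$ and concavity of $u\mapsto1-e^{-u}$,
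$$e^{-4\delta}\widehat\sigma^2(\delta)\le\widehat\sigma^2\le e^{4\delta}\widehat\sigma^2(-\delta).$$
By Lemma B.2, both bounds have conditional mean $\sigma^2(1+o_{\mathbb P}(1))$ and conditional variance $o(\sigma^4)$. ∎

**Proof of Theorem 3.** (i) Put $s_m=\sqrt{(e^{\tau^2}-1)/m}$. For fixed $z$, let $x_z=q(1-p)e^{\gamma zs_m}$. Then $T(x_z)=p(1-zs_m+o(s_m))$. Theorem 2 applies at $x_z$, with $\sigma\sim ps_m$. Hence
$$\mathbb P(\widehat q(1-p)\le x_z)=\mathbb P(\widehat T(x_z)\le p)\to\Phi(z).$$

(ii) Fix $z'>z$, and put $\lambda=1+\tau/\sqrt k$ and $\omega=z'/\sqrt{m(e^{\tau^2}-1)}$. Independently for each sample, replace $F$ by $F^\lambda$ with probability $\omega$. Let $Q$ be the resulting law of the data.

By Lemma B.3(i), each replacement multiplies $T_j$ by $e^{\tau_\infty^2}+o(1)$. Every sequence of configurations obtained in this way therefore satisfies the conditions of Theorem 2. The number of replacements is $m\omega(1+o_{\mathbb P}(1))$, so the new target is $T+z'\sigma(1+o_{\mathbb P}(1))$. The coverage assumption gives
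$$\limsup Q(\overline T<T+z\sigma)\le\alpha.$$

By Lemma B.3(iii), $\mathbb E\mathcal L_j^r\to e^{r(r-1)\tau_\infty^2/2}$ for each fixed $r$. Lyapunov's theorem and a second-order expansion of the logarithm show that, under the homogeneous law,
$$\log\frac{dQ}{d\mathbb P}=\sum_j\log\{1+\omega(\mathcal L_j-1)\}\xrightarrow{d}\mathcal N(-z'^2/2,\,z'^2).$$
The Neyman–Pearson lemma yields $\limsup\mathbb P(\overline T<T+z\sigma)\le\Phi(z'-z_{1-\alpha})$. Let $z'\downarrow z$. Attainment follows from Theorem 2. ∎

The next two proofs use a common construction. Let $\delta=0$, and let $u_j$ be the point of the Pareto part with $\overline F_j(u_j)=(k_j+1)/n_j$. Put $A_j=\pi_j(k_j+1)/n_j$, so that $T_j=A_je^{-t_j}$.

*Stretching sample $j$ by $\lambda$* means mapping all its values $X$ to $u_j(X/u_j)^\lambda$. This preserves the model and changes $T_j$ into $A_je^{-t_j/\lambda}$.

On $\Omega$, the top $k_j+1$ order statistics of the stretched sample are equivalent to three independent objects:

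- the log-threshold $\log u_j+\lambda\gamma_j(E_j-e_j)$;
- the sum of log-excesses $\lambda\gamma_jG_j$;
- the log-excesses divided by their sum, whose law is free of parameters.

We use these formulas on the whole probability space and call the result the *ideal law*. It is within $\varepsilon_m$ of the true law in total variation, with or without stretching.

**Proof of Theorem 4.** *(ii) implies (iii).* By Theorem 1 and Lemma B.1(iii), for every $a'$,
$$\mathbb P\big(|\sqrt{\widehat T}-\sqrt T|\le c_{a'}\sqrt{B_{a'}}\big)\ge1-7a'-o(1).$$
Since $a'$ is arbitrary, (ii) gives $\widehat T/T\to1$ in probability. Using (ii) again shows that $\mathcal I_a$ is consistent.

*(iii) implies (i).* Take $a=\alpha/7$ in Theorem 1.

*(i) implies (ii).* Suppose (ii) fails. Then, for some $a$ and $\epsilon>0$, we have $\mathbb P(B_a>\epsilon T)\ge\epsilon$ along a subsequence, to which we restrict attention. Markov's inequality gives $\pi_jb_j\le A_j/a$. On $\Omega$ and the event of Lemma B.1(iii), separating the cases $G_j<g_j$ and $G_j\ge g_j$ gives
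$$U_j\le\frac{e^C}a\max\big\{T_j,\ A_je^{-g_jt_j/G_j}\big\}.$$

Let $\epsilon'=a\epsilon e^{-C}$. For large $m$, all $T_j<\epsilon'T/2$. When $A_j>\epsilon'T$, define $s_j$ by $A_je^{-g_jt_j/s_j}=\epsilon'T$, and note that $s_j>g_j$. Let
$$\mathcal J=\{j:A_j>\epsilon'T,\ s_j<Ck_j\},\qquad p_j=\mathbb P(G_j>s_j).$$
On the same event, $B_a>\epsilon T$ implies $G_j>s_j$ for some $j\in\mathcal J$. Therefore $S=\sum_{j\in\mathcal J}p_j\ge\epsilon/2$ for large $m$.

For $j\in\mathcal J$, put $\lambda_j=s_j/g_j$. Since $g_j/k_j\to1$ uniformly, $1<\lambda_j\le2C$ for large $m$. Let $P_0$ be the ideal law of the data, and let $P_j$ be the ideal law after stretching sample $j$ by $\lambda_j$. This stretch changes $T_j$ into $\epsilon'T$, so the new target is at least $(1+\epsilon'/2)T$.

We compare $P_j$ with $P_0$. The density of $Y_j$ is unimodal and is dilated about its mode. Its new density is therefore at least $1/\lambda_j$ times the old one. Write $G_j=k_j\widehat\gamma_j/\gamma_j$ as a function of the data. Its likelihood ratio is
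$$\ell_j(G_j)=\lambda_j^{-k_j}e^{(1-1/\lambda_j)G_j}.$$
Hence, for every event $A$,
$$P_j(A)\ge\frac1{2C}\,\mathbb E_0\big[\mathbb 1_A\,\ell_j(G_j)\mathbb 1\{G_j\le s_j\}\big].\tag{B.2}$$

The function $\ell_j$ is increasing, so $\ell_j(s_j)p_j\le1$. Also $\mathbb E_0[\ell_j(G_j)\mathbb 1\{G_j\le s_j\}]=a$, because $s_j/\lambda_j=g_j$. Consider
$$M=\sum_{j\in\mathcal J}\frac{p_j}S\,\ell_j(G_j)\mathbb 1\{G_j\le s_j\}.$$
Its summands are independent and lie in $[0,1/S]$. Thus $\mathbb E_0M=a$ and $\mathbb E_0M^2\le a^2+2a/\epsilon$.

Take any consistent interval, and let $A$ be the event that its upper endpoint is below $(1+\epsilon'/2)T$. Then $P_0(A)\to1$, so $\mathbb E_0[M\mathbb 1_A]\to a$ by the Cauchy–Schwarz inequality. Averaging (B.2) with weights $p_j/S$ gives
$$\max_{j\in\mathcal J}P_j(A)\ge\frac a{2C}-o(1).$$
On $A$ the interval misses the target of every stretched configuration. It is therefore not honest at level $1-\alpha$ when $\alpha<a/(2C)$, and (i) fails. ∎

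**Proof of Theorem 5.** Since $\psi(\lambda_m)\le1/\kappa$, the sequence $\lambda_m$ is bounded. Hence $k(\lambda_m-1)^2\asymp\log m$ and $h\asymp\sqrt{k\log m}$.

For $\epsilon\in(0,1)$, let $\lambda_\pm=1+(1\pm\epsilon)(\lambda_m-1)$. Convexity of $\psi$ and the definition of $h$ give
$$k\psi(\lambda_+)\ge(1+\epsilon)\log m\ge h(1-1/\lambda_+),\tag{B.3}$$
$$k\psi(\lambda_-)\le(1-\epsilon)\log m\le h(1-1/\lambda_-).\tag{B.4}$$

(i) By Chernoff's bound and (B.3), $\max_jG_j\le\lambda_+k$ with probability at least $1-m^{-\epsilon}$. By Chebyshev's inequality, $g_j\ge k-\sqrt{k/a}$. Combining these with Lemma B.1, we have with probability tending to 1
$$\log\frac{B_a}T\le-\log m+t\Big(1-\frac1{\lambda_+}\Big)+\frac t{\sqrt{ak}}+O(1)\le\Big\{(1+\epsilon)\frac th-1\Big\}\log m+O\big(\sqrt{\log m}\big).$$
For small $\epsilon$ this tends to $-\infty$, and Theorem 4 gives consistency. The argument also applies at $xe^{\pm s}$ for any fixed $s>0$. The statements on quantiles follow by monotonicity of $\widehat T$ and $\overline T_a$.

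(ii) Choose $\epsilon$ with $(1-\epsilon)\liminf t/h>1$, and stretch one sample by $\lambda=\lambda_-$. By (B.4), its new contribution divided by $p$ is
$$m^{-1}e^{t(1-1/\lambda)}\ge m^{(1-\epsilon)t/h-1}\to\infty.$$
For fixed $K>1$, its contribution at $Kx$ is at least $K^{-1/\gamma}$ times its contribution at $x$. So the new quantile eventually exceeds $Kx$.

Under the stretched ideal law, the log-likelihood ratio of that sample is
$$k\psi(\lambda)+(\lambda-1)(G_1-k)+\log\frac{\varphi_1(E_1)}{\lambda\,\varphi_1(e_1+\lambda(E_1-e_1))},$$
where $E_1$ and $G_1$ have the laws in Lemma B.1(i). The second term is $O_{\mathbb P}(\sqrt{\log m})$. The third is $O_{\mathbb P}(1)$. Indeed, $E_1-e_1=O_{\mathbb P}(k^{-1/2})$, while $\log\varphi_1$ has derivative 0 at $e_1$ and second derivative $O(k)$ on $[e_1-1,e_1+1]$. By (B.4), Lemma A.2 applies with $\epsilon/2$.

For the complete data, take $F'=F^\lambda$ as in Lemma B.3. Since $n\eta\sim k$, part (i) of that lemma gives the same divergence of the targets. By part (ii), the log-likelihood ratio has mean at most $(1-\epsilon+o(1))\log m$ and variance $O(\log m)$. Apply Lemma A.2 again. ∎

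**Proof of Theorem 6.** Write $L=\log m$, $r=|\rho|$ and $d_0=(L/n)^\beta$. Then
$$nd_0^{2+1/r}=L,\qquad h^\star=L/d_0.$$
Constants below depend only on $(\rho,c)$. All bounds hold for large $m$, uniformly over the class.

*(i) Step 1: the scales.* Consider one sample and drop its index. Let $I=\lceil2\log_2L\rceil$. For $0\le i\le I$, set
$$d_i=2^{-i}d_0,\qquad n_i=\lfloor2^{-i-1}n\rfloor,\qquad k_i=\lfloor n_id_i^{1/r}\rfloor\asymp2^{-i(1+1/r)}L/d_0^2.$$
Since $L=n^{o(1)}$, both $k_I$ and $1/d_0$ exceed every fixed power of $L$.

Take disjoint subsamples of sizes $n_0,\dots,n_I$. In subsample $i$, let $Y_i$ be the logarithm of the $(2k_i+1)$th largest value. Let $Z_{i,1},\dots,Z_{i,2k_i}$ be the log-excesses over that value, in their order of observation. Let $\widetilde\gamma$ be the mean of the $Z_{0,s}$.

Let $\mathcal F$ be generated by subsample 0 and $Y_1,\dots,Y_I$. Given $\mathcal F$, the $Z_{i,s}$ with $i\ge1$ are independent, and identically distributed for each $i$. Denote their conditional mean by $\mu_i$, and put $\mu_0=\widetilde\gamma$.

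Let $A\in\mathcal F$ be the event that
$$\Big|H(Y_i)-\log\frac{n_i}{2k_i}\Big|\le\frac1L\ \text{ for all }i,\qquad|\widetilde\gamma/\gamma-1|\le Cd_0.$$
By (B.1) and Chernoff's bound, the first group of inequalities fails with probability at most $2(I+1)e^{-k_I/(CL^2)}=o(1/m)$. When it holds, $\gamma H'=1+O(d_i)$ beyond $Y_i$. In particular,
$$\widetilde\gamma/\gamma=(1+O(d_0))\,G/(2k_0),$$
where $G$ is Gamma$(2k_0)$. Since $\sqrt{L/k_0}\asymp d_0$, a large enough $C$ gives $\mathbb P(A^c)=o(1/m)$. On $A$, for $i\ge1$,
$$\mu_i=\gamma(1+O(d_i)),\qquad\mathbb E[Z_{i,s}^2\mid\mathcal F]=O(\gamma^2).$$

*Step 2: factorizing the target.* Put
$$\Delta=\frac{y-Y_I}{\widetilde\gamma},\qquad\widetilde p=\frac{2k_I}{n_I}e^{-\Delta},\qquad z_i=\frac{\Delta(\mu_i-\mu_{i-1})}{\widetilde\gamma}.$$
On $A$, we have $|z_i|\le C_0|\Delta|d_i$ for a constant $C_0\ge1$. Fix $\theta\in(0,1]$, to be chosen below, and let $\Delta_{\max}=\theta h^\star/C_0$. We work on the $\mathcal F$-measurable event $A\cap\{0\le\Delta\le\Delta_{\max}\}$. There
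$$|z_i|\le R_i:=\theta L2^{-i}.$$

Moreover, $H(y)-H(Y_I)=\Delta(\widetilde\gamma/\gamma)(1+O(d_I))$ and
$$\frac{\widetilde\gamma}\gamma=1-\frac{\mu_I-\widetilde\gamma}{\widetilde\gamma}+O(d_I+d_0^2).$$
Since $\Delta(d_I+d_0^2)=O(1/L)$, we obtain
$$\overline F(x)=\widetilde p\,\prod_{i=1}^Ie^{z_i}\,\big(1+O(1/L)\big).\tag{B.5}$$

*Step 3: estimating the factors.* Let $N_i=\lceil10R_i+3\log L\rceil$. For $1\le s\le k_i$, form the differences $Z_{i,s}-Z_{i-1,k_{i-1}+s}$. When $i=1$, replace the second term by $\widetilde\gamma$.

For each $i$, split these differences into $N_i$ disjoint blocks of size $\lfloor k_i/N_i\rfloor$. Let $\zeta_{i,l}$ be $\Delta/\widetilde\gamma$ times the mean of block $l$. No $Z_{i,s}$ with $i\ge1$ is used twice. Hence the $\zeta_{i,l}$ are independent given $\mathcal F$, with means $z_i$. Define
$$\widehat P_i=\sum_{s=0}^{N_i}\frac1{s!}\prod_{l=1}^s\zeta_{i,l},\qquad\widehat p=\widetilde p\,\prod_{i=1}^I\widehat P_i.$$

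The conditional mean of $\widehat P_i$ is the Taylor polynomial of degree $N_i$ of the exponential, evaluated at $z_i$. Its relative error is at most
$$e^{R_i}\frac{R_i^{N_i+1}}{(N_i+1)!}\le e^{R_i}(e/10)^{N_i+1}\le e^{-N_i}\le L^{-3}.$$
With (B.5), this gives
$$\mathbb E[\widehat p\mid\mathcal F]=\overline F(x)\big(1+O(1/L)\big).\tag{B.6}$$

For the second moment, use $\theta^2L\le2^iN_i$ to get
$$\mathbb E[\zeta_{i,l}^2\mid\mathcal F]\le R_i^2+C\frac{\Delta^2N_i}{k_i}\le R_i^2+C\theta^2LN_i2^{i(1+1/r)}\le N_i^2K_i^2.$$
Here $K_i=C2^{i(1+1/(2r))}\ge1$, and the constants do not depend on $\theta$. By Minkowski's inequality, the conditional $L^2$ norm of $\widehat P_i$ is at most
$$\sum_{s\le N_i}\frac{(N_iK_i)^s}{s!}\le(eK_i)^{N_i}.$$
The logarithm of the conditional $L^2$ norm of $\prod_i\widehat P_i$ is therefore at most
$$C\sum_{i=1}^IiN_i\le C'\{\theta L+(\log L)^3\}.$$
By (B.5), we also have $|\log(\widetilde p/\overline F(x))|\le\theta L+o(1)$. We now fix $\theta$ small enough that
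$$\mathbb E[\widehat p^{\,2}\mid\mathcal F]\le m^{1/4}\,\widetilde p^{\,2},\qquad\widetilde p\le m^{1/16}\,\overline F(x).\tag{B.7}$$

*Step 4: pooling.* Restore the sample index $j$, and put
$$\check T=\sum_j\pi_j\widehat p_j,\qquad W=m^{1/4}\Big(\sum_j\pi_j^2\widetilde p_j^{\,2}\Big)^{1/2}.$$
If $0\le\Delta_j\le\Delta_{\max}$ for all $j$, report
$$\Big[\frac{\check T-W}{1+L^{-1/2}},\ \frac{\check T+W}{1-L^{-1/2}}\Big].$$
Otherwise report $[0,1]$.

With probability tending to 1, the event $A$ occurs in every sample. Suppose that it does and that all $\Delta_j\in[0,\Delta_{\max}]$. Given all the $\mathcal F_j$, (B.6) shows that $\check T$ has bias $O(T/L)$, and (B.7) shows that its variance is at most $m^{-1/4}W^2$. Chebyshev's inequality gives conditional coverage at least $1-m^{-1/4}$. This proves uniform coverage.

Let $c_1=\theta/(2C_0)$. If $\log n\le H_j(y)\le c_1h^\star$, then $0\le\Delta_j\le\Delta_{\max}$ on the event $A$ of sample $j$. Under the stated conditions, (B.7) gives $W/T=O_{\mathbb P}(m^{5/16-1/3})$, which tends to 0. Since the interval covers $T$ with probability tending to 1, it is consistent.

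*(ii)* Let $d=c^{1/(2r+1)}d_0$, $\eta=(d/c)^{1/r}$ and $\lambda=1+d$. The law $F^\lambda$ of Lemma B.3 has tail index $\lambda\gamma$. For this law, $\lambda\gamma H'-1$ vanishes beyond $u$. Below $u$ it equals $d=c\eta^r\le ce^{\rho H}$. So $F^\lambda$ belongs to the class.

We have $n\eta d^2=L$ and $\psi(1+d)\le d^2/2$. By Lemma B.3(ii), the log-likelihood ratio is at most $L/2+O_{\mathbb P}(\sqrt L)$ under $F^\lambda$. Lemma A.2 gives the claim on total variation.

Finally, take $c_2=2c^{-1/(2r+1)}$, so that $c_2h^\star d=2L$. By Lemma B.3(i), the ratio of the new target to the old one is at least
$$\frac1m\exp\Big\{\frac d{1+d}\big(c_2h^\star-\log(1/\eta)\big)\Big\}=m^{1-o(1)}\to\infty.\qquad∎$$
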